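# Invariant-Feature Subspace Recovery beyond Gaussian Features: Exact Environment Complexity for Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain generalization algorithm must tell invariant features from spurious ones after seeing only a few training environments. For a linear Gaussian model with $d_s$ spurious dimensions and $k$ classes, Wang et al. (2023) show that Invariant-feature Subspace Recovery (ISR) succeeds with $\lceil d_s/k\rceil+1$ environments whose means differ. We determine the environment complexity for every noise distribution, with no density or moment assumption. With generic means it is exactly $\lceil g/k\rceil+1$, where $g\le d_s$ is the dimension of the largest independent Gaussian factor of the spurious noise. If there is no such factor, **two** environments suffice, however large $d_s$ is. The upper bound is attained by **ISR-Closure**, whose success we characterize by a necessary and sufficient condition on arbitrary feature distributions. Under moment conditions, its convex version **ISR-SDP** has polynomial sample complexity and does not need to know $d_s$. Finally, in the regression model of Wang et al., **ISR-Pencil** reduces the number of environments from $d_s+1$ to **three**, which is optimal for subspace recovery when $d_s\ge3$.

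## 1 Introduction

A predictor that relies on spurious features can fail when its environment changes. The theory of domain generalization measures algorithms by their *environment complexity*, the number of training environments they need in order to discard all such features. In the linear Gaussian model of Rosenfeld et al. (2021), Invariant Risk Minimization (IRM; Arjovsky et al., 2019) needs $d_s+1$ environments.

The ISR algorithms of Wang et al. (2022, 2023) instead remove the directions in which moments change. They need two environments when the variance of every spurious feature changes. When only the means change, they need $d_s+1$ environments for symmetric binary classification and $\lceil d_s/k\rceil+1$ for $k$ classes. For regression they need $d_s+1$.

Under mean shifts, linear growth in $d_s$ looks unavoidable. A set of $E$ environments supplies $k(E-1)$ mean differences, and a feature orthogonal to all of them has the same class-conditional distribution in every training environment. No test of invariance can reject such a feature, whatever moments it uses.

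However, the model also says that invariant and spurious features are *independent* given the label. A feature that never shifts is therefore still revealed as spurious if it cannot be made independent of the features that do. We turn this into an algorithm that starts from the shifted directions and repeatedly adds the directions that depend on them. The only obstruction turns out to be a Gaussian factor in the noise. Table 1 lists the results.

| Setting | Wang et al. (2023) | This paper | Theorem |
|---|---|---|---|
| Arbitrary feature distributions | not covered | necessary and sufficient condition | 1 |
| $k$ classes, means change | $\lceil d_s/k\rceil+1$, Gaussian | $\lceil \max(1,g)/k\rceil+1$, any noise, tight | 2 |
| Symmetric binary, means change | $d_s+1$, Gaussian | $\max(1,g)+1$, any noise, tight | 2 |
| Scale changes | $2$, Gaussian, binary | $2$, any noise, any $k$ | 2 |
| Samples per environment | infinite | polynomial, under moment conditions | 4 |
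| Regression, $d_s\le d_c$ | $d_s+1$ | $3$, tight for $d_s\geq3$ | 5 |

*Table 1: Summary of results. Gaussian noise has $g=d_s$. Bounded noise, Student noise, and noise with independent non-Gaussian coordinates have $g=0$.*

## 2 Related Work

**Environment Complexity.** Chen et al. (2022) prove an $O(\log d_s)$ bound for iterative feature matching, and note an $O(1)$ algorithm, when spurious covariances are randomly perturbed across environments. Gu et al. (2026) identify invariant factors from two environments when the loading spaces of the remaining factors change, and show that their condition is necessary instance by instance. Neither result applies to pure mean shifts. For label-induced shifts, Zhou et al. (2026) give finite-sample rates under a rank condition that requires $d_s+1$ environments. Kong et al. (2022) allow nonlinear mixing, with a number of environments linear in $d_s$.

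**Independent Subspace Analysis.** That non-Gaussianity identifies a linear mixture is the basis of independent component analysis (Comon, 1994) and of its subspace version (Cardoso, 1998; Theis, 2006). Gutch and Theis (2012) prove uniqueness of the decomposition into independent subspaces under finite variance. Our Lemma 8 is a moment-free form of the part of that theorem we need. Its proof uses Harrison's (1975) argument that the center of a higher-degree form is commutative. Normalization by a convex body and Gaussian damping are adapted from Anderson et al. (2015).

Decomposing first and then comparing components across environments appears in Sturma et al. (2023), for independent non-Gaussian coordinates, and in Lazzaretto et al. (2024), for covariance blocks. Maehara and Murota (2011) find approximate blocks through commutators. Our contribution relative to these works is the exact number of environments, together with estimation guarantees for the invariant subspace.

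**Stationary Subspace Analysis.** This line of work seeks a subspace on which the first two moments agree across data sets (von Bünau et al., 2009; Király et al., 2012). For fully generic covariances, the dimension count of Király and Larsen (2013) gives identifiability from three data sets when $d_s\le d_c$. The covariances in the regression model of Wang et al. are not generic, since they have rank $d_c$. Theorem 5 treats that model with an explicit algorithm and a lower bound that allows the learner to use labels. The algorithm resembles the method of Kipnis and Shamir (1998) for finding a subspace on which several quadratic forms vanish.

## 3 Problem Setup

**Notation.** A distribution is *full* if it is not supported on an affine hyperplane. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\mathbf e_i$ for the coordinate vectors. "Almost every" refers to Lebesgue measure on the parameters. Outside Section 4.3 the learner has infinite data in each environment, as in Wang et al.

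### 3.1 Classification

There are $k$ classes, with fixed positive probabilities, and $E$ training environments. Let $\mathcal P_{ye}$ be the law of the input $x\in\mathbb R^d$ in class $y$ and environment $e$.

**Assumption 1.** The input is $x=Az_c+Bz_s$, where $z_c\in\mathbb R^{d_c}$, $z_s\in\mathbb R^{d_s}$, and $R=[A,B]$ is invertible. Given $(y,e)$, the vectors $z_c$ and $z_s$ are independent and have full laws, and the law of $z_c$ does not depend on $e$.

The *invariant-feature subspace* is $U^*=\operatorname{col}(B)^\perp$. The *location-scale model* is the special case

$$z_s=\mu_{ye}+\sigma_e\,\xi,\qquad \sigma_e>0, \tag{1}$$

where the noise $\xi$ has a fixed full law. The multi-class model of Wang et al. takes $\xi$ and $z_c$ to be isotropic Gaussians. Their binary model further has $y=\pm1$ and symmetric means $\mu_{ye}=y\mu_e$.

**Definition.** A *split* of a random vector $X$, or of its law, is a matrix $\Pi=\Pi^2$ such that $\Pi X$ and $(I-\Pi)X$ are independent.

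- An *invariant split* of a family of laws indexed by $(y,e)$ is a split of every member such that, for each $y$, the law of $\Pi X$ does not depend on $e$.
- The spurious features are *exposed* if $0$ is the only invariant split of the laws of $z_s$.
- The *Gaussian rank* $g(\xi)$ is the largest rank of a split $\Pi$ of $\xi$ for which $\Pi\xi$ is Gaussian.

An invertible affine change of coordinates conjugates the splits, so exposure and Gaussian rank do not depend on coordinates. The matrix $\Pi^*=R\operatorname{diag}(I,0)R^{-1}$ is always an invariant split of $(\mathcal P_{ye})$.

### 3.2 Regression

Here $z_c$ has the same mean $\mu_c$ and covariance $\Sigma_c\succ0$ in all environments, $1\le d_s\le d_c$, and

$$y=w^\top z_c+b_c,\qquad z_s=W_ez_c+b_e+\xi_e,\qquad x=Az_c+Bz_s, \tag{2}$$

with $R=[A,B]$ invertible. The noise $\xi_e$ is centered, has finite variance, and is uncorrelated with $z_c$. Wang et al. take $z_c\sim\mathcal N(\mu_c,\sigma_c^2I)$ and $\xi_e=0$.

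### 3.3 Optimal Invariant Predictors

The optimal invariant predictor $h^*$ is the Bayes predictor of $y$ from $z_c$. If the rows of $P'$ form a basis of $U^*$, then $P'x=P'Az_c$ with $P'A$ invertible. Minimizing the population risk over functions of $P'x$ therefore gives $h^*$. In the models of Wang et al. this step is a linear or logistic regression. We concentrate on recovering $U^*$.

We call an algorithm *conservative* if it never discards an invariant feature, that is, if its output contains $U^*$ in every model satisfying Assumption 1.

## 4 Invariant-Feature Subspace Recovery

### 4.1 ISR-Closure

The algorithm has four steps.

**I. Normalize.** Let $D$ be the difference of two independent draws from $\mathcal P_{11}$. Choose $\alpha>0$ such that
$$K=\{u:\Pr(|u^\top D|>1)\le\alpha\}$$
is bounded. Put $G=\int_Kuu^\top du$ and replace $x$ by $G^{1/2}x$. If $\mathcal P_{11}$ has finite covariance $\Sigma$, one may take $G=\Sigma^{-1}$ instead.

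**II. Damp the Tails.** Reweight each law by $e^{-|x|^2}$ and renormalize. This step may be skipped if all moment generating functions are finite near $0$.

**III. Collect Seeds and Slices.** Let $\kappa_j^{ye}$ be the $j$-th cumulant tensor of the resulting law. The *seeds* are the vectors
$$(\kappa_j^{ye}-\kappa_j^{y1})(\cdot,\mathbf e_{i_2},\dots,\mathbf e_{i_j}),\qquad j\ge1.$$
The *slices* are the symmetric matrices
$$\kappa_j^{ye}(\cdot,\cdot,\mathbf e_{i_3},\dots,\mathbf e_{i_j}),\qquad j\ge2.$$

**IV. Take the Closure.** Let $V$ be the span of the seeds. Replace $V$ by $V+\sum_H HV$, where $H$ ranges over the slices, until it stops growing. This takes at most $d$ rounds. Output $U=G^{1/2}V^\perp$.

ISR-Mean and ISR-Multiclass remove the undamped seeds of order one, and ISR-Cov removes those of order two. The gain comes from step IV, which has the form of Kalman's (1963) controllable subspace. The seeds and slices span finite-dimensional spaces, so only finitely many orders matter for a given model.

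**Geometric Interpretation.** Let $\xi$ be uniform on a square, and let the second environment translate the square in a direction parallel to neither side. The feature orthogonal to the translation has the same law in both environments, so ISR-Mean keeps it. But the square factors only along its sides, and both factors have moved. ISR-Closure removes the whole plane.

**Theorem 1 (ISR-Closure).** *Under Assumption 1, the output $U$ has the following properties.*

*(a) $U\supseteq U^*$.*

*(b) $U=U^*$ if and only if the spurious features are exposed.*

*(c) Some model satisfying Assumption 1 generates the same data and has invariant-feature subspace $U$. Hence ISR-Closure recovers $U^*$ whenever any conservative algorithm does.*

The proof is in Appendix A.1.

### 4.2 Exact Environment Complexity

We now count the environments needed for exposure. This is our main result.

**Theorem 2 (Environment Complexity).** *Consider model (1) with $d_c,d_s\ge1$, any full noise $\xi$, and $g=g(\xi)$.*

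*(a) If two environments have different scales $\sigma_e$, then ISR-Closure recovers $U^*$ for all means.*

*(b) If the scales are equal and*
$$E\ \ge\ \Big\lceil \frac{\max(1,g)}{k}\Big\rceil+1,$$
*then ISR-Closure recovers $U^*$ for almost every $(\mu_{ye})$.*

*(c) If the scales are equal and $E$ is smaller than this, every conservative algorithm fails for all means.*

*(d) If the scales are equal, $E\le\lceil g/k\rceil$ and $z_c\sim\mathcal N(\nu_y,I)$, then no algorithm recovers $U^*$ for almost every $(R,\nu_y,\mu_{ye})$, even if it knows $d_c$, $d_s$ and the law of $\xi$. For $k\ge2$ the same holds for $h^*$.*

*In the symmetric binary model, the thresholds are those obtained by putting $k=1$.*

Taking $g=d_s$ recovers the three classification bounds of Wang et al. and shows that their mean-based bounds are optimal for Gaussian noise. Taking $g\le k$ gives two environments. For comparison, with equal scales and $E\le\lceil d_s/k\rceil$, a subspace strictly larger than $U^*$ has identical class-conditional laws in all environments, for every noise law. Distribution matching cannot reject that subspace.

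The Gaussian lower bound also depends on the classes having a common noise covariance.

**Corollary 3 (Class-Dependent Noise).** *Let $z_s=\mu_{ye}+\xi_y$. Then Theorem 2(b) holds with $g=\min_y g(\xi_y)$. Moreover, if $\xi_1,\xi_2$ have covariances $C_1,C_2$ and $C_1C_2^{-1}$ has $d_s$ distinct eigenvalues, then two environments suffice for almost all means, even with Gaussian noise.*

Both proofs are in Appendix A.2.

### 4.3 ISR-SDP

Iterating step IV would amplify sampling error, so we replace it with one convex program. Suppose we have $n$ samples from each $\mathcal P_{ye}$, and fix an order $r\ge2$.

All population quantities in this section refer to *whitened* coordinates, in which $\mathcal P_{11}$ has mean $0$ and covariance $I$. There $\Pi^*$ is an orthogonal projection. We assume $\mathbb E|x|^{2r}\le M^{2r}$ under every $\mathcal P_{ye}$, and we do not damp. For a symmetric matrix $S$, define
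$$q(S)^2=\sum_H\|SH-HS\|_F^2+\sum_v|Sv|^2,$$
where $H$ and $v$ range over the slices and seeds of order at most $r$, with one term for each choice of indices. The *margin* is
$$\gamma=\min\{q(P):P\ne0\text{ is an orthogonal projection and }P\Pi^*=0\}.$$

The margin measures how far each part of the spurious space is from being an invariant split. If the moment generating functions are finite near $0$, Lemma 7 shows that exposure is equivalent to $\gamma>0$ for large $r$. For Gaussian laws, $r=2$ is enough.

**I. Estimate.** Whiten all data with the sample mean and sample covariance $\hat\Sigma$ of $\mathcal P_{11}$. Form $\hat q$ from the cumulants of the empirical laws.

**II. Solve.** Let $\beta$ be the allowed failure probability and $\eta=C_r\,kE\,M^{r+2}/\sqrt{n\beta}$. Compute
$$\hat S\in\arg\max\{\operatorname{tr}S:\ 0\preceq S\preceq I,\ \hat q(S)\le\eta\}.$$

**III. Round.** Let $\hat d$ be the integer nearest to $\operatorname{tr}\hat S$. Output the image $\hat U$ under $\hat\Sigma^{-1/2}$ of the span of the top $\hat d$ eigenvectors of $\hat S$.

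**Global Convergence.** Step II is a semidefinite program of size polynomial in $kEd^r$. It uses neither $\gamma$ nor $d_c$.

**Theorem 4 (ISR-SDP).** *Under Assumption 1 and the moment bound, the following hold for a suitable constant $C_r$ depending only on $r$.*

*(a) Let $\gamma>0$, $0<\varepsilon\le1/(2d)$, and*
$$n\ \ge\ \frac{100\,C_r^2\,(kEd)^2M^{2r+4}}{\beta\,\gamma^2\varepsilon^2}.$$
*With probability at least $1-\beta$, $\dim\hat U=d_c$ and the sine of the largest principal angle between $\hat U$ and $U^*$, in whitened coordinates, is at most $\varepsilon$.*

*(b) Let $r=2$ and let every $\mathcal P_{ye}$ be Gaussian with whitened covariance at least $\rho I$. There is a Gaussian model whose invariant-feature subspace strictly contains $U^*$, such that the laws of the two data sets are within total variation $1/4$ whenever $n\gamma^2\le\rho^2/8$.*

Thus, on every well-conditioned Gaussian instance, order $\gamma^{-2}$ samples are needed even to determine $d_c$. We have not optimized the powers of $d$ and $M$. The proof is in Appendix A.3.

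### 4.4 ISR-Pencil

Model (2) couples $z_s$ to $z_c$, so it needs a different method. ISR-Regression uses only the means. We also use the change in the coupling.

**I. Estimate Moments.** Compute the mean $m_e$ and covariance $\Sigma_e$ of $x$ for $e=1,2,3$. Put $L=(m_2-m_1)^\perp$.

**II. Compute Kernels.** For $t=1,\dots,d$, put $\Delta_t=(\Sigma_2-\Sigma_1)+t(\Sigma_3-\Sigma_1)$ and
$$U_t=\{u\in L:\ v^\top\Delta_tu=0\text{ for all }v\in L\}.$$

**III. Take the Span.** Output $U_1+\dots+U_d$.

**Theorem 5 (ISR-Pencil).**

*(a) In model (2) with three environments, ISR-Pencil outputs $U^*$ for almost every $(W_e,b_e)_{e\le3}$.*

*(b) In the regression model of Wang et al. with $3\le d_s\le d_c$ and two environments, no algorithm recovers $U^*$ for almost all parameters, even from the joint laws of $(x,y)$.*

Part (b) concerns the subspace only, since the two models in its proof have the same optimal predictor. The proof is in Appendix A.4.

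## 5 An Example

We report no experiments. Instead we bound the margin in a case where the earlier algorithms need $\lceil d_s/k\rceil+1$ environments.

In (1), let $E=2$ and $\sigma_1=\sigma_2=1$. Let $\xi$ have independent coordinates with unit variance and fourth cumulants $c_i$, where $|c_i|\ge c>0$. Uniform and Laplace noise both qualify. Suppose every coordinate of $\delta=\mu_{12}-\mu_{11}$ has absolute value at least $a>0$, and take $r=4$.

Up to an isometry, the whitened spurious space has the coordinates of $z_s$. The slices include $c_i\mathbf e_i\mathbf e_i^\top$, and the seeds include $\delta$. Write a nonzero projection as $P=P_{\rm d}+P_{\rm o}$, its diagonal and off-diagonal parts. Then
$$c\|P_{\rm o}\|_F\le q(P),\qquad a\|P_{\rm d}\|_F\le|P_{\rm d}\delta|\le q(P)+|\delta|\,\|P_{\rm o}\|_F .$$
Since $\|P\|_F\ge1$ and $a\le|\delta|$, we obtain
$$\gamma\ge\frac{ac}{c+2|\delta|}.$$

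For a standard normal $\delta$ and constant $c$, this is $\Omega(d_s^{-3/2})$ with probability $0.99$. So if $M$ is polynomial in $d$, ISR-SDP recovers the invariant subspace from two environments with polynomially many samples.

## 6 Conclusion

Under mean shifts, the environment complexity of invariant-feature subspace recovery is governed by the Gaussian rank of the spurious noise. The Gaussian model is the worst case, and without a Gaussian factor two environments suffice. In the regression model of Wang et al., three suffice. Our population results for classification need no moments, whereas the finite-sample guarantee needs $2r$ moments and has cost exponential in $r$. Sharp dependence of the sample size on the dimension remains open.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

**Lemma 6.** *For any full law, step I is well defined and $G\succ0$. After the change of coordinates, every split of that law is an orthogonal projection.*

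*Proof.* Suppose $K$ is unbounded for every $\alpha=1/m$. Choose $u_m$ with $|u_m|\ge m$ and $\Pr(|u_m^\top D|>1)\le1/m$, and pass to a subsequence with $u_m/|u_m|\to v$. On the event $v^\top D\ne0$ we have $|u_m^\top D|\to\infty$. By Fatou's lemma this event has probability $0$, which contradicts fullness. So a suitable $\alpha$ exists.

The set $K$ is closed, again by Fatou's lemma, and contains a ball around $0$. Hence $G\succ0$.

Let $\Pi$ be a split and put $T=2\Pi-I$, so that $T^2=I$. The vectors $\Pi D$ and $(I-\Pi)D$ are independent and symmetric, so $TD$ has the law of $D$. Hence $T^\top K=K$. Since $|\det T|=1$, a change of variables gives $G=T^\top GT$. For $G=\Sigma^{-1}$, the same identity follows from $T\Sigma T^\top=\Sigma$. Thus $GT=T^\top G$, which says that $G^{1/2}\Pi G^{-1/2}$ is symmetric. ∎

**Lemma 7.** *Let $\Pi$ be an orthogonal projection. It is a split of a law if and only if it commutes with all slices of the damped law. It is an invariant split of a family if and only if it commutes with all slices and annihilates all seeds. Damping is unnecessary if the moment generating functions are finite near $0$.*

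*Proof.* Write $\Pi^\perp=I-\Pi$. Since $e^{-|x|^2}=e^{-|\Pi x|^2}e^{-|\Pi^\perp x|^2}$, a law is a product along $\Pi$ exactly when its damped version is. In that case the law of $\Pi x$ is damped by the same rule. Damping is injective on probability laws. It therefore preserves and reflects both properties in the lemma.

We may thus assume that $\Lambda(t)=\log\mathbb Ee^{t^\top x}$ is analytic on a ball around $0$, where it determines the law. Then $\Pi$ is a split if and only if $\Lambda(t)=\Lambda(\Pi t)+\Lambda(\Pi^\perp t)$ on the ball. This is equivalent to $\Pi\,\nabla^2\Lambda\,\Pi^\perp\equiv0$. The partial derivatives of $\nabla^2\Lambda$ at $0$ are the slices, and for symmetric $H$ the condition $\Pi H\Pi^\perp=0$ means $\Pi H=H\Pi$. This proves the first claim.

Now let $\Pi$ split two laws with functions $\Lambda$ and $\Lambda'$. The two laws of $\Pi x$ agree if and only if $(\Lambda-\Lambda')(\Pi t)\equiv0$. By additivity, this is equivalent to $\Pi\nabla(\Lambda-\Lambda')\equiv0$. The partial derivatives of $\nabla(\Lambda-\Lambda')$ at $0$ are the seeds. ∎

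*Proof of Theorem 1.* Work in the coordinates of step I. By Lemmas 6 and 7, the invariant splits of $(\mathcal P_{ye})$ are exactly the orthogonal projections whose kernel contains the seeds and is mapped into itself by every slice. The smallest such kernel is $V$. So the projection $\Pi_{\max}$ onto $V^\perp$ is an invariant split, and its range contains the range of every other one. Applying this to $\Pi^*$ and returning to the original coordinates gives (a).

If $U\ne U^*$, then $P=\Pi_{\max}-\Pi^*$ is a nonzero orthogonal projection. It commutes with the slices and annihilates the seeds, so it is an invariant split. Since $P\Pi^*=\Pi^*P=0$, it has the form $\operatorname{diag}(0,\Pi_s)$ in latent coordinates. Then $\Pi_s$ is a nonzero invariant split of the laws of $z_s$.

Conversely, any such $\Pi_s$ gives an invariant split $\operatorname{diag}(I,\Pi_s)$ of rank greater than $d_c$, so $\dim U>d_c$. This proves (b).

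For (c), take coordinates of $\Pi_{\max}x$ as the invariant features and coordinates of $(I-\Pi_{\max})x$ as the spurious ones. The second block may be empty. This model satisfies Assumption 1 and has invariant-feature subspace $U$. On these data, a conservative algorithm must therefore output a subspace containing $U$. ∎

### A.2 Proofs of Theorem 2 and Corollary 3

**Lemma 8.** *Let $\xi$ be full, in coordinates where all its splits are orthogonal. There is a subspace $N$ with $\dim N^\perp\le g(\xi)$ that has an orthonormal basis of common eigenvectors of all splits of $\xi$.*

*Proof.* Let $\kappa_j$ be the cumulants of the damped law, and put $C=\kappa_2$. Let $F$ be the span of all vectors $\kappa_j(\cdot,v_2,\dots,v_j)$ with $j\ge3$, and put $N=\sum_{i\ge0}C^iF$.

Slices of order at least three have range in $F$, so every slice preserves $N$. By Lemma 7, the projection $\Pi_0$ onto $N^\perp$ is a split. Under the damped law, $\Pi_0\xi$ is full on $N^\perp$ and has no cumulants of order three or more, so it is a nondegenerate Gaussian. Undoing the damping, the density of $\Pi_0\xi$ is the exponential of a quadratic polynomial. So $\Pi_0\xi$ is Gaussian, and $\dim N^\perp\le g(\xi)$.

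Let $\Pi$ be any split. It commutes with the slices, so it can be moved from any argument of the symmetric form $\kappa_j$ to any other. In particular it preserves $F$. It also commutes with $C$, so it preserves $N$.

For two splits $\Pi,\Pi'$ and $j\ge3$, suppressing any further arguments,
$$\kappa_j(\Pi\Pi'u,v,w)=\kappa_j(\Pi'u,\Pi v,w)=\kappa_j(u,\Pi v,\Pi'w)=\kappa_j(\Pi u,v,\Pi'w)=\kappa_j(\Pi'\Pi u,v,w).$$
Hence the range of $Z=\Pi\Pi'-\Pi'\Pi$ is orthogonal to $F$. As $Z^\top=-Z$, we get $ZF=0$. As $Z$ commutes with $C$, we get $ZN=0$. The splits therefore restrict to commuting symmetric operators on $N$, and these are simultaneously diagonalizable. ∎

*Proof of Theorem 2.* By Theorem 1, parts (a)–(c) reduce to deciding whether the spurious features are exposed.

**(a)** Let $\Pi$ be an invariant split of the laws of $z_s$, and let $D$ be the difference of two independent copies of $\xi$. If $\sigma_e<\sigma_{e'}$, then $\Pi D$ has the same law as $\theta\,\Pi D$, where $\theta=\sigma_e/\sigma_{e'}<1$. Iterating gives $\Pi D=0$ almost surely. Fullness then gives $\Pi=0$.

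For the remaining parts, absorb the common scale into $\xi$. Put $\delta_{ye}=\mu_{ye}-\mu_{y1}$ for $e\ge2$. These are $k(E-1)$ free vectors.

**(b)** Normalize $\xi$ by Lemma 6, a linear change that preserves null sets. Take $N$ and its basis $(w_i)$ from Lemma 8. Since $k(E-1)\ge\max(1,g)$, almost all means satisfy two conditions:

1. The projections of the $\delta_{ye}$ onto $N^\perp$ span $N^\perp$.
2. $w_i^\top\delta_{12}\ne0$ for every $i$.

Let $\Pi$ be an invariant split of the laws of $z_s$. It is a split of $\xi$. Also $\Pi\delta_{ye}=0$, because no probability law is preserved by a nonzero translation. Since $\Pi$ preserves $N$ and $N^\perp$, condition 1 shows that it vanishes on $N^\perp$.

Each $\Pi w_i$ equals $0$ or $w_i$. In the second case, $w_i^\top\delta_{12}=w_i^\top\Pi\delta_{12}=0$, which contradicts condition 2. So $\Pi=0$.

**(c)** If $E=1$, then $I$ is an invariant split. Otherwise $k(E-1)<g$. After an affine change of latent coordinates, $\xi=(\xi_0,\xi_1)$ with $\xi_0\sim\mathcal N(0,I_g)$ independent of $\xi_1$. There is a unit vector $u$, supported on the first $g$ coordinates, that is orthogonal to every $\delta_{ye}$. Then $uu^\top$ is a nonzero invariant split.

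**(d)** Here $k(E-1)<g$, and we use the coordinates of (c). With $\delta_{y1}=0$, write
$$x=R\big(m_y+(0,\delta_{ye})+\zeta\big),$$
where $m_y=(\nu_y,\mu_{y1})$ and $\zeta$ consists of a standard normal vector in $\mathbb R^{d_c}$ followed by $\xi$.

Fix $(\delta_{ye})$ and choose $u$ as in (c). Let $T$ be the orthogonal reflection that exchanges $(\mathbf e_1,0)$ and $(0,u)$. It fixes each $(0,\delta_{ye})$ and preserves the law of $\zeta$. So the parameters $(R,m_y)$ and $(RT,Tm_y)$ generate the same data.

The invariant features of the second model are $(u^\top z_s,z_{c,2},\dots,z_{c,d_c})$, so the two invariant subspaces differ. For $k\ge2$ and almost all $(\nu_y)$, the log-odds of $h^*$ depend on $z_{c,1}$ in the first model and not in the second. The predictors then differ too.

An algorithm must fail on at least one model of each such pair. The pairing is a linear involution of the $(R,m_y)$ parameters, so the failure set is not null for any fixed $(\delta_{ye})$. By Fubini's theorem it is not null overall.

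In the symmetric binary model, the differences are $\pm(\mu_e-\mu_1)$. The same arguments apply with these $E-1$ free vectors. ∎

*Proof of Corollary 3.* An invariant split $\Pi$ splits every $\xi_y$ and annihilates every $\delta_{ye}$. So the proof of (b) applies with any one $\xi_y$ in place of $\xi$.

For the second claim, independence gives $\Pi C_y=C_y\Pi^\top$ for $y=1,2$. Hence $\Pi$ commutes with $C_1C_2^{-1}$ and is diagonal in its eigenbasis. Almost every $\delta_{12}$ has no zero coordinate in that basis, and then $\Pi\delta_{12}=0$ forces $\Pi=0$. ∎

### A.3 Proof of Theorem 4

The function $q$ is a seminorm. Cumulants of independent vectors add, so every slice commutes with $\Pi^*$ and every seed is annihilated by $\Pi^*$. In particular $q(\Pi^*)=0$.

Decompose a symmetric matrix along $\Pi^*$ as $S=S_c+S_o+S_s$, its invariant diagonal block, off-diagonal part and spurious diagonal block. Their commutators with a slice are mutually orthogonal, as are their products with a seed. Therefore
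$$q(S)^2=q(S_c)^2+q(S_o)^2+q(S_s)^2. \tag{3}$$

The next lemma uses a thresholding argument familiar from Cheeger's inequality.

**Lemma 9.** *Every symmetric $S$ satisfies $\max(\|S_o\|,\|S_s\|)\le d\,q(S)/\gamma$.*

*Proof.* If a symmetric matrix $Z$ has orthonormal eigenpairs $(s_i,u_i)$, then
$$q(Z)^2=\sum_{i,l}(s_i-s_l)^2\sum_H(u_i^\top Hu_l)^2+\sum_is_i^2\sum_v(u_i^\top v)^2 .$$
So $q(f(Z))\le \ell\, q(Z)$ whenever $f(0)=0$ and $f$ is $\ell$-Lipschitz on $\{0,s_1,\dots,s_d\}$.

Let $Z\succeq0$ be nonzero and supported on the spurious block. Two consecutive points of $\{0,s_1,\dots,s_d\}$ are at least $\|Z\|/d$ apart. Let $f$ be $0$ below this gap and $1$ above it. Then $f(Z)$ is a nonzero projection with $f(Z)\Pi^*=0$. Hence
$$\gamma\le q(f(Z))\le d\,q(Z)/\|Z\|. \tag{4}$$

Write $|S|=(S^2)^{1/2}$. Applying (4) to $|S_s|$ and using $q(|S_s|)\le q(S_s)\le q(S)$ bounds $\|S_s\|$.

The matrix $|S_o|$ is block diagonal, and its spurious block $Z$ has norm $\|S_o\|$. By (3), $q(Z)\le q(|S_o|)\le q(S_o)\le q(S)$. So (4) also bounds $\|S_o\|$. ∎

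*Proof of (a).* An affine change of the raw coordinates changes the empirically whitened sample by an orthogonal map, and $\hat q$ is equivariant under such maps. We may therefore assume that $\mathcal P_{11}$ has mean $0$ and covariance $I$. Then $M\ge1$. Below, $c$ denotes constants that depend only on $r$ and not on $C_r$.

Put $\tau=2d\eta/\gamma$. The condition on $n$ says that $\tau\le\varepsilon/5$, and so $d\tau\le1/10$.

**Estimation error.** Put $\varepsilon_0=\sqrt{rkE/(n\beta)}$. For $j\le r$, the $j$-th moment tensor has Frobenius norm at most $M^j$, and its empirical version has mean squared error at most $M^{2j}/n$. By Markov's inequality and a union bound, with probability at least $1-\beta$ each of the $rkE$ moment tensors has error at most $\varepsilon_0M^j$. Assume this event.

A cumulant of order $j$ is a fixed linear combination of tensor products of moments of total order $j$, with permuted indices. Hence $\|\kappa_j^{ye}\|_F\le cM^j$, and
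$$\gamma\le q(I-\Pi^*)\le c\sqrt{kE}\,M^r.$$
It follows that $M^2\varepsilon_0\le c\tau/C_r$, which is small when $C_r$ is large.

The raw empirical cumulants then have error at most $c\varepsilon_0M^j$. In particular,
$$\|\hat\Sigma^{-1/2}-I\|\le cM^2\varepsilon_0\le\tau .$$
Centering changes neither seeds nor slices. Multiplying each index by $\hat\Sigma^{-1/2}$ raises the error to at most $c\varepsilon_0M^{j+2}$. For $C_r$ large enough, we conclude that
$$|\hat q(S)-q(S)|\le c\sqrt{kE}\,M^{r+2}\varepsilon_0\le\eta\qquad\text{whenever }\|S\|\le1 .$$

**The program.** By this bound, $\Pi^*$ is feasible, so $\operatorname{tr}\hat S\ge d_c$. Also $q(\hat S)\le2\eta$, so Lemma 9 gives $\|\hat S_o\|,\|\hat S_s\|\le\tau$. The matrix $\Pi^*-\hat S_c$ is positive semidefinite, with trace at most $\operatorname{tr}\hat S_s\le d\tau$. Thus
$$d_c\le\operatorname{tr}\hat S\le d_c+\tfrac1{10},\qquad\|\hat S-\Pi^*\|\le d\tau+\tau\le\tfrac14 .$$
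So $\hat d=d_c$, and the top $d_c$ eigenvalues of $\hat S$ are at least $3/4$.

A unit vector $w$ in their eigenspace can be written as $w=\hat Sw'$ with $|w'|\le4/3$. Hence $|(I-\Pi^*)w|\le\frac43\cdot2\tau\le3\tau$. After multiplication by $\hat\Sigma^{-1/2}$, the sine of its angle with $U^*$ is at most $4\tau/(1-\tau)\le5\tau\le\varepsilon$. ∎

*Proof of (b).* Let $P$ attain the margin, and write $\mathcal P_{ye}=\mathcal N(m_{ye},\Sigma_{ye})$ and $P^\perp=I-P$. Define Gaussian laws with parameters
$$m'_{ye}=Pm_{y1}+P^\perp m_{ye},\qquad\Sigma'_{ye}=P\Sigma_{y1}P+P^\perp\Sigma_{ye}P^\perp\succeq\rho I .$$
The projection $\Pi^*+P$ is an invariant split of this family. As in Theorem 1(c), it defines a model with a strictly larger invariant-feature subspace.

We have
$$\|\Sigma_{ye}-\Sigma'_{ye}\|_F^2=\|P(\Sigma_{ye}-\Sigma_{y1})P\|_F^2+\|P\Sigma_{ye}-\Sigma_{ye}P\|_F^2,$$
and therefore
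$$\sum_{y,e}\Big(|m_{ye}-m'_{ye}|^2+\|\Sigma_{ye}-\Sigma'_{ye}\|_F^2\Big)\le q(P)^2=\gamma^2 .$$

For two Gaussians with mean difference $\delta$ and covariance difference $\Delta$, the sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}(\Sigma^{-1}\Delta\Sigma'^{-1}\Delta)+\tfrac12\delta^\top(\Sigma^{-1}+\Sigma'^{-1})\delta\le\frac{\|\Delta\|_F^2+|\delta|^2}{\rho^2},$$
where we used $\rho\le1$. The divergence between the two data sets is thus at most $n\gamma^2/\rho^2\le1/8$. Pinsker's inequality finishes the proof. ∎

### A.4 Proof of Theorem 5

Put $\delta=(W_2-W_1)\mu_c+b_2-b_1$, so that $m_2-m_1=B\delta$.

*Proof of (a).* Use $\delta$ as a parameter in place of $b_2$, which preserves null sets, and fix $\delta\ne0$. Let $s=d_s-1<d_c$, and let the rows of $J\in\mathbb R^{s\times d_s}$ be a basis of $\delta^\perp$.

The vectors $u\in L$ are exactly those with $R^\top u=(p,J^\top p')$ for some $(p,p')$, and $U^*$ corresponds to $p'=0$. In these coordinates, the restriction of the form $\Delta_t$ to $L$ is
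$$\begin{pmatrix}0&C(t)^\top\\ C(t)&*\end{pmatrix},\qquad C(t)=C_0+tC_1,$$
where $C_0=J(W_2-W_1)\Sigma_c$ and $C_1=J(W_3-W_1)\Sigma_c$. If $s=0$, then $U_t=L=U^*$. Assume $s\ge1$.

If $C(t)$ has rank $s$, the first block row forces $p'=0$ on the kernel. So $U_t$ corresponds to $\ker C(t)\times\{0\}$. The linear map $(W_e)\mapsto(C_0,C_1)$ is onto. It therefore suffices to show that, for almost every $(C_0,C_1)$, the matrices $C(1),\dots,C(d)$ have rank $s$ and their kernels span $\mathbb R^{d_c}$.

This holds wherever the rational function
$$\det\sum_{t=1}^d\Big(I-C(t)^\top\big(C(t)C(t)^\top\big)^{-1}C(t)\Big)$$
has all its inverses defined and is nonzero. So one example is enough.

Take $(C(t)p)_i=p_{i+1}-tp_i$ for $i\le s$. This matrix has rank $s$. Its kernel contains $(1,t,\dots,t^s,0,\dots,0)$ and $\mathbf e_{s+2},\dots,\mathbf e_{d_c}$. By the Vandermonde determinant, these vectors span $\mathbb R^{d_c}$ as $t$ ranges over $1,\dots,d$. ∎

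*Proof of (b).* Put $C=W_2-W_1$. Let $a$ be the orthogonal projection of $\mathbf e_1\in\mathbb R^{d_s}$ onto $\{\delta,Cw\}^\perp$, and put $v=C^\top a$. Since $3\le d_s\le d_c$, the parameters for which $\delta$ and $Cw$ are linearly independent and $v\neq0$ form an open set $\Omega$ of full measure. On $\Omega$, define
$$F=-2va^\top/|v|^2,\qquad O=I+FC=I-2vv^\top/|v|^2 .$$
Then $O$ is an orthogonal reflection, $F\delta=0$, and $w^\top F=0$.

Make the invertible linear change of latent variables
$$\omega=z_s-W_1z_c,\qquad z_c'=z_c+F\omega,\qquad z_s'=\omega+W_1z_c' .$$
In the first environment $z_c'=z_c+Fb_1$, and in the second $z_c'=Oz_c+Fb_2$. Because $F\delta=0$, both have the law $\mathcal N(\mu_c+Fb_1,\sigma_c^2I)$. Moreover $y=w^\top z_c'+b_c$. In the two environments respectively,
$$z_s'=W_1z_c'+b_1,\qquad z_s'=(W_1+CO)z_c'+b_2-COFb_2 .$$
The primed variables therefore define a model of the same form with the same laws of $(x,y)$. Its invariant-feature subspace is different, because $F\ne0$.

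In the new model, $\omega$ and $\delta$ are unchanged, $C'=CO$, and $C'w=Cw$. Hence $a'=a$, $v'=-v$ and $F'=-F$, so repeating the construction returns the original model. We thus have a smooth involution of $\Omega$, and it preserves null sets. An algorithm fails on at least one model of every pair, so its failure set is not null. ∎
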